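# Distributed Autoepistemic Logic without Permaconsistency: Embedding, Limits, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study when distributed autoepistemic logic (dAEL) can be reduced to single-agent autoepistemic logic (AEL). Cramer, Van Hertum, Bogaerts and Denecker gave a mapping that preserves the five standard semantics for *permaconsistent* theories. We give a linear, sentence-by-sentence mapping that preserves all five for *every* distributed theory, including theories with inconsistent agents.

The earlier mapping encodes a model as the product of the agents' belief states. For the Kripke-Kleene and well-founded semantics, we determine exactly when that mapping is correct. We also show that the encoding itself must change. Over arithmetic, each of these two semantics admits a finite theory with two consistent agents whose product-encoded model cannot be obtained from any finite AEL theory, even with auxiliary subjective symbols.

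Finally, we prove that querying the Kripke-Kleene or well-founded model has $\Delta_2^P$-complete data complexity.

## 1 Introduction

In distributed *access control*, a policy is assembled from statements made by several principals. A principal may make a permission depend on what another principal supports, or fails to support. Distributed autoepistemic logic (dAEL) was designed for such policies (Van Hertum et al., 2016; Cramer et al., 2023). Each agent $A$ has its own theory, and $K_A\varphi$ expresses that $A$ supports $\varphi$. Approximation fixpoint theory (AFT) gives dAEL the same five semantics as autoepistemic logic (AEL): supported, Kripke-Kleene, partial stable, stable and well-founded.

It is natural to ask whether the additional agents can be translated away. Cramer et al. (2023), henceforth CHBD, answer this for a class of theories. Their *product mapping* gives every agent a private copy of the vocabulary. Their main theorem says that it preserves all five semantics if the theory is *permaconsistent*, i.e., if each agent's theory remains satisfiable however its modal subformulas are evaluated. They weaken this hypothesis for three of the semantics. The two exceptions are the Kripke-Kleene semantics and the well-founded semantics, and the latter is the one they recommend for access control. They also argue that AEL cannot confine an inconsistency to one agent.

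We remove the hypothesis. Our mapping labels each possible world with the agent that considers it possible, using one new constant. For every distributed theory and each of the five semantics, it gives a bijection between the models of the theory and those of its translation (Theorem 4.2). In particular, AEL can confine inconsistencies. Labelling worlds is a known device in modal logic (see Section 7). What we show is that it commutes with the operators of AFT.

We then ask whether the product encoding could have been kept for the Kripke-Kleene and well-founded semantics.

- Under these semantics, the product mapping either returns the right model or stops before it has established a single possible world. We give the exact condition (Theorem 5.3).
- Over arithmetic, no translation into finite AEL theories can repair this, even for two agents that are both consistent (Theorem 5.6). The result assumes nothing about modularity or computability.
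- For finite propositional theories whose model leaves every agent consistent, and with auxiliary atoms allowed, a polynomial-time repair exists for the well-founded semantics. For the Kripke-Kleene semantics, one exists if and only if $\mathrm P^{\mathrm{NP}[\log]}=\mathrm P^{\mathrm{NP}}$ (Theorem 6.5).

We also sharpen the NP- and coNP-hardness that CHBD prove for the data complexity of these two semantics to $\Delta_2^P$-completeness (Theorem 6.4).

Section 2 presents a motivating policy and Section 3 recalls the definitions. Section 4 contains the embedding, Section 5 the limits of the product encoding, and Section 6 the complexity results. We discuss related work in Section 7 and conclude in Section 8.

## 2 Motivation

Permaconsistency excludes very simple policies.

**Example 2.1.** A student $a$ has made no statements. Her supervisor $b$ objects to her access unless she declares that she has signed an agreement. The owner $c$ grants access if $b$ does not object, and refuses it otherwise:
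$$T_a=\emptyset,\qquad T_b=\{\neg K_a\,\mathit{signed}\Rightarrow \mathit{deny}\},\qquad T_c=\{\mathit{access}\Leftrightarrow\neg K_b\,\mathit{deny}\}.$$
Under all five semantics, $b$ supports $\mathit{deny}$, $c$ supports $\neg\mathit{access}$, and every agent is consistent.

The theory is not permaconsistent, because the two implications in $T_c$ clash if their occurrences of $K_b\,\mathit{deny}$ receive suitable opposite values. The well-founded model of its product translation contains no information at all (Example 5.4). ▲

A second difficulty arises if a fourth agent joins and asserts a contradiction. In dAEL, the other three agents are unaffected. Under the product mapping, no possible world remains. An embedding of all of dAEL has to deal with both difficulties.

## 3 Formal Preliminaries

### 3.1 Distributed Autoepistemic Logic

We use the setting of CHBD. A first-order vocabulary $\Sigma$ is divided into *objective* and *subjective* symbols. A domain $D$ and an interpretation $I_o$ of the objective symbols, including equality, are fixed. A *world* is a $\Sigma$-structure that expands $I_o$, and $W$ is the set of worlds. The non-empty set $\mathcal A\subseteq D$ of agents interprets an objective predicate $\mathrm{Agt}$. Each agent is named by an objective constant.

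Formulas are built from atoms with $\neg$, $\wedge$, $\forall$ and operators $K_t$, where $t$ is a term. The other connectives are abbreviations. A *distributed theory* is a family $T=(T_A)_{A\in\mathcal A}$ of sets of sentences. It is *propositional* if it uses only propositional atoms, connectives, and operators $K_A$ with $A\in\mathcal A$.

A *distributed possible world structure* (DPWS) is a family $Q=(Q_A)_{A\in\mathcal A}$ of subsets of $W$. Inclusion between DPWSs is meant componentwise. The knowledge order is reverse inclusion, with least element $\bot=(W)_A$ and greatest element $\top=(\emptyset)_A$.

A pair $(P,S)$ of DPWSs is *consistent* if $S\subseteq P$ and *exact* if $S=P$. We identify $Q$ with $(Q,Q)$. We write $(P,S)\le_p(P',S')$ if $P'\subseteq P$ and $S\subseteq S'$. A DPWS is *universally consistent* if none of its components is empty, and a pair is universally consistent if both of its members are.

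**Definition 3.1.** At a pair $(P,S)$, a world $I$ and a variable assignment $\nu$:

- An atom is *verified* if it is true in $I$, and *falsified* otherwise.
- $\neg\varphi$ is verified if $\varphi$ is falsified, and falsified if $\varphi$ is verified.
- A conjunction or universal formula is verified if all its conjuncts or instances are verified, and falsified if one of them is falsified.
- Let $A=t^{I,\nu}$. Then $K_t\varphi$ is verified if $A\in\mathcal A$ and all worlds in $P_A$ verify $\varphi$. It is falsified if $A\notin\mathcal A$ or some world in $S_A$ falsifies $\varphi$.

The *status* of a formula records whether it is verified and whether it is falsified. A set of sentences is treated as a conjunction.

On consistent pairs, this is the three-valued valuation of CHBD. On arbitrary pairs, which the stable operator needs, it is the four-valued valuation of Denecker et al. (2003).

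Two properties follow by induction on formulas. Verification and falsification both persist under $\le_p$. A formula is verified at $(P,S)$ if and only if it is not falsified at $(S,P)$.

### 3.2 Semantics through AFT

Define
$$C_T(P,S)_A=\{I\in W\mid I\text{ does not falsify }T_A\text{ at }(P,S)\}.$$
Thus $C_T(S,P)_A$ consists of the worlds that verify $T_A$ at $(P,S)$. With respect to inclusion, $C_T$ is monotone in its first argument and antitone in its second.

The *stable operator* maps $S$ to the knowledge-least, i.e., $\subseteq$-greatest, fixpoint $\mathit{St}_T(S)$ of $C_T(\cdot,S)$. Put
$$O_T^{\mathsf{KK}}(P,S)=(C_T(P,S),C_T(S,P)),\qquad O_T^{\mathsf{WF}}(P,S)=(\mathit{St}_T(S),\mathit{St}_T(P)).$$
The five semantics are as follows.

- The *supported* ($\mathsf{Sup}$) models are the exact fixpoints of $O_T^{\mathsf{KK}}$.
- The *Kripke-Kleene* ($\mathsf{KK}$) model is the $\le_p$-least fixpoint of $O_T^{\mathsf{KK}}$.
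- The *partial stable* ($\mathsf{PSt}$) models are the consistent fixpoints of $O_T^{\mathsf{WF}}$.
- The *stable* ($\mathsf{St}$) models are the exact fixpoints of $O_T^{\mathsf{WF}}$.
- The *well-founded* ($\mathsf{WF}$) model is the $\le_p$-least fixpoint of $O_T^{\mathsf{WF}}$.

We use the following standard facts (Denecker et al., 2000). Both operators are $\le_p$-monotone, and their least fixpoints are consistent. Every fixpoint of $O_T^{\mathsf{WF}}$ is a fixpoint of $O_T^{\mathsf{KK}}$. The operator $\mathit{St}_T$ is antitone, and by the Knaster-Tarski theorem,
$$Z\subseteq C_T(Z,S)\quad\text{implies}\quad Z\subseteq \mathit{St}_T(S).\tag{1}$$

AEL is the version of these definitions with one theory, one unindexed operator $K$, and sets of worlds in place of DPWSs. We use the same notation for it.

### 3.3 The Product Mapping

The vocabulary $\Sigma^\times$ gives each subjective symbol an additional last argument, which is meant to be an agent. Values at non-agent last arguments are never consulted, and we keep them fixed at dummy values. A $\Sigma^\times$-world is then a family $J=(J_A)_{A\in\mathcal A}$ of $\Sigma$-worlds.

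For a term $s$, let $t_s$ result from $t$ by adding $s$ as last argument to each subjective symbol. The translation $\tau(s,\cdot)$ does the same to atoms, commutes with $\neg$, $\wedge$ and $\forall$, and has
$$\tau(s,K_t\varphi)=\exists x:\big(x=t_s\wedge \mathrm{Agt}(x)\wedge K\,\tau(x,\varphi)\big)$$
with $x$ fresh. Put
$$T^\times=\{\tau(A,\varphi)\mid A\in\mathcal A,\ \varphi\in T_A\},\qquad Q^\times=\prod_{A\in\mathcal A}Q_A.$$
Here and below, a map on DPWSs is applied to pairs memberwise.

A theory $T$ is *permaconsistent* if each $T_A$ has a model in $W$ however each outermost occurrence of a modal subformula is replaced by true or false. The result that we improve is the following.

**Theorem 3.2** (CHBD, Section 5). *Let $\sigma$ be one of the five semantics and $B$ a consistent pair. Suppose that $T$ is permaconsistent, or that $B$ is universally consistent and $\sigma\in\{\mathsf{Sup},\mathsf{PSt},\mathsf{St}\}$. Then $B$ is a $\sigma$-model of $T$ if and only if $B^\times$ is a $\sigma$-model of $T^\times$.*

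## 4 Embedding dAEL in AEL

A product is empty as soon as one of its factors is. We therefore use a disjoint union.

Let $\Sigma^\sharp$ be $\Sigma$ with a new subjective constant $\mathit{self}$. A $\Sigma^\sharp$-world is a pair $(d,I)\in D\times W$, where the *label* $d$ interprets $\mathit{self}$.

**Definition 4.1.** The map $\varphi\mapsto\varphi^\sharp$ fixes atoms, commutes with $\neg$, $\wedge$ and $\forall$, and has
$$(K_t\varphi)^\sharp=\exists x:\big(x=t\wedge\mathrm{Agt}(x)\wedge K(\mathit{self}=x\Rightarrow\varphi^\sharp)\big)$$
with $x$ fresh. For a distributed theory $T$ and a DPWS $Q$, put
$$T^\sharp=\{\mathit{self}=A\Rightarrow\varphi^\sharp\mid A\in\mathcal A,\ \varphi\in T_A\},$$
$$Q^\sharp=\{(A,I)\mid A\in\mathcal A,\ I\in Q_A\}\ \cup\ \big((D\setminus\mathcal A)\times W\big).$$

This mapping needs no consistency assumption.

**Theorem 4.2.** *Let $T$ be any distributed theory and let $\sigma\in\{\mathsf{Sup},\mathsf{KK},\mathsf{PSt},\mathsf{St},\mathsf{WF}\}$. Then $B\mapsto B^\sharp$ is a bijection from the $\sigma$-models of $T$ onto the $\sigma$-models of $T^\sharp$. Moreover, every formula $\varphi$ has the same status at $B,I,\nu$ as $\varphi^\sharp$ has at $B^\sharp,(d,I),\nu$, for every $d\in D$.*

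The proof is in the appendix.

**Example 4.3** (Example 2.1 continued). After simplification, $T^\sharp$ consists of
$$\begin{aligned}
\mathit{self}=b&\Rightarrow\big(\neg K(\mathit{self}=a\Rightarrow\mathit{signed})\Rightarrow\mathit{deny}\big),\\
\mathit{self}=c&\Rightarrow\big(\mathit{access}\Leftrightarrow\neg K(\mathit{self}=b\Rightarrow\mathit{deny})\big).
\end{aligned}$$
Its unique model verifies $K(\mathit{self}=c\Rightarrow\neg\mathit{access})$. If a fourth agent asserts a contradiction, exactly the worlds with that agent's label disappear. ▲

The translation has linear size and handles each sentence separately. If $D\ne\mathcal A$, then $T^\sharp$ is itself permaconsistent, because a world whose label is not an agent satisfies all of its sentences.

For a propositional theory with $n$ agents and $m$ atoms, we can take the labels to be assignments to $\lceil\log_2n\rceil$ new atoms. Then $\mathit{self}=A$ stands for the conjunction of literals that describes the label of $A$, and $K_A\varphi$ becomes $K(\mathit{self}=A\Rightarrow\varphi^\sharp)$. The proof is unchanged.

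This variant uses $m+\lceil\log_2n\rceil$ atoms, where the product mapping uses $nm$. No injective encoding of DPWSs can use fewer: there are $2^{n2^m}$ DPWSs, and only $2^{2^r}$ sets of worlds over $r$ atoms.

## 5 Limits of the Product Encoding

In this section, $\sigma\in\{\mathsf{KK},\mathsf{WF}\}$.

### 5.1 When the Product Mapping Is Correct

We first isolate the knowledge that can be derived without using any agent's ignorance, and then take one further step.

**Definition 5.1.** Put
$$M_T=\mathit{St}_T(\top),\qquad N_T^{\mathsf{KK}}=C_T(\top,M_T),\qquad N_T^{\mathsf{WF}}=\mathit{St}_T(M_T).$$

For both semantics, $O_T^\sigma(M_T,\top)=(M_T,N_T^\sigma)$. The next lemma says that if this step finds no possible world, then none is ever found. It applies to both dAEL and AEL.

**Lemma 5.2.** *The $\sigma$-model $(P,S)$ of $T$ satisfies $N_T^\sigma\subseteq S\subseteq P\subseteq M_T$. If $N_T^\sigma=\top$, then $(P,S)=(M_T,\top)$.*

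*Proof.* We have $P=C_T(P,S)\subseteq C_T(P,\top)$, so $P\subseteq M_T$ by (1). Hence $(M_T,\top)\le_p(P,S)$. Applying $O_T^\sigma$ gives $N_T^\sigma\subseteq S$. If $N_T^\sigma=\top$, then $(M_T,\top)$ is a fixpoint below the least fixpoint, so the two are equal. ∎

We can now describe the $\sigma$-model of $T^\times$ for every $T$.

**Theorem 5.3.** *Let $\sigma\in\{\mathsf{KK},\mathsf{WF}\}$, and let $T$ be any distributed theory, with $\sigma$-model $B$.*

1. *If $N_T^\sigma$ is universally consistent, then so is $B$, and the $\sigma$-model of $T^\times$ is $B^\times$.*
2. *Otherwise, the $\sigma$-model of $T^\times$ is $(M_T^\times,\emptyset)$.*

*In particular, if $B$ is universally consistent, then $B^\times$ is the $\sigma$-model of $T^\times$ if and only if $N_T^\sigma$ is universally consistent.*

The proof is in the appendix.

The condition in part 1 follows from permaconsistency. To see this, replace each outermost modal subformula of $T_A$ by false where it occurs positively and by true where it occurs negatively. A model of the result verifies $T_A$ at every pair, so it lies in $(N_T^{\mathsf{KK}})_A$. Furthermore,
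$$N_T^{\mathsf{KK}}=C_T(\top,M_T)\subseteq C_T(N_T^{\mathsf{WF}},M_T)=N_T^{\mathsf{WF}}.$$

**Example 5.4.** These conditions are all different.

- The one-agent theory $\{p,\ \neg K_ap\Rightarrow\neg p\}$ is not permaconsistent, but $N_T^{\mathsf{KK}}$ consists of all worlds satisfying $p$.
- Let $T_a=\emptyset$ and $T_b=\{p\Leftrightarrow K_ap\}$. Then $M_T=\bot$ and $(N_T^{\mathsf{KK}})_b=\emptyset$, while $N_T^{\mathsf{WF}}$ is universally consistent.
- In Example 2.1, $M_T=\bot$. At $(N_T^{\mathsf{WF}},\bot)$, the formula $K_b\,\mathit{deny}$ is both verified and falsified, so $(N_T^{\mathsf{WF}})_c=\emptyset$. Hence the well-founded model of $T^\times$ is the least precise pair. ▲

### 5.2 When No Translation Is Correct

One might hope to keep the encoding $B\mapsto B^\times$ and change only the translation of theories, at least when all agents turn out to be consistent.

**Definition 5.5.** Let $\Gamma$ be an AEL theory over $\Sigma^\times$ and finitely many auxiliary subjective symbols, with the same objective structure $I_o$. We say that $\Gamma$ *$\sigma$-realizes* a pair $B$ if deleting the auxiliary symbols from the worlds in the $\sigma$-model of $\Gamma$ yields $B^\times$.

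By *arithmetic* we mean the objective structure $(\mathbb N;0,1,+,\cdot,\langle\cdot,\cdot\rangle)$, where $\langle\cdot,\cdot\rangle$ is Cantor's pairing bijection. The agents are $a=0$ and $b=1$.

**Theorem 5.6.** *For each $\sigma\in\{\mathsf{KK},\mathsf{WF}\}$, there is a finite two-agent theory over arithmetic whose $\sigma$-model is exact and universally consistent, but is not $\sigma$-realized by any finite AEL theory.*

The proof is in the appendix. Its idea is that if one agent has complete knowledge of a set of numbers, then every world of the product displays that set. By Lemma 5.2, a realizing theory $\Gamma$ must find such a world already in $N_\Gamma^\sigma$. A distributed theory can go on computing beyond that stage, and this lets it diagonalize.

## 6 Complexity

We write $\Delta_2^P=\mathrm P^{\mathrm{NP}}$ and $\Theta_2^P=\mathrm P^{\mathrm{NP}[\log]}$. CHBD show that the following task is NP-hard and coNP-hard for $\sigma\in\{\mathsf{KK},\mathsf{WF}\}$.

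**Task 6.1.** Fix a finite distributed theory $T$ and a sentence $K_t\psi$, where $t$ is an objective term. Given a finite structure $I_o$, decide whether the $\sigma$-model of $T$ verifies $K_t\psi$.

Following Denecker et al. (1998), we represent pairs by the status of modal subformulas.

**Definition 6.2.** A *signed atom* is an expression $+(A,\chi,\nu)$ or $-(A,\chi,\nu)$. Here $A\in\mathcal A$, some $K_s\chi$ is a subformula of $T$ or of the query, and $\nu$ assigns values to the free variables of $\chi$.

The set $U(P,S)$ contains $+(A,\chi,\nu)$ if all worlds in $P_A$ verify $\chi$ at $(P,S),\nu$. It contains $-(A,\chi,\nu)$ if some world in $S_A$ falsifies $\chi$ there.

For any set $U$ of signed atoms, evaluation *under $U$* is defined as in Definition 3.1, except that the two conditions on $P_A$ and $S_A$ are looked up in $U$. Let $[U]_A$ be the set of worlds that do not falsify $T_A$ under $U$. For a DPWS $S$, put
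$$\begin{aligned}
\Phi_S(U)={}&\{+(A,\chi,\nu)\mid\text{all worlds in }[U]_A\text{ verify }\chi\text{ under }U,\nu\}\\
{}\cup{}&\{-(A,\chi,\nu)\mid\text{some world in }S_A\text{ falsifies }\chi\text{ under }U,\nu\}.
\end{aligned}$$

Verification and falsification under $U$ are monotone in $U$. Hence $[\cdot]$ is antitone and $\Phi_S$ is monotone. Evaluation under $U(P,S)$ agrees with evaluation at $(P,S)$, so $[U(P,S)]=C_T(P,S)$.

The next lemma expresses the stable operator in these terms.

**Lemma 6.3.** $\operatorname{lfp}\Phi_S=U(\mathit{St}_T(S),S)$, *and* $\mathit{St}_T(S)=[\operatorname{lfp}\Phi_S]$.

*Proof.* Let $P=\mathit{St}_T(S)$ and $U^*=U(P,S)$. Then $[U^*]=C_T(P,S)=P$, so $U^*$ is a fixpoint of $\Phi_S$.

Let $U$ be any fixpoint of $\Phi_S$, and put $P'=[U]$. We show that $U=U(P',S)$, by induction on the modal depth of the formula $\chi$ in a signed atom. If the two sets agree on the modal subformulas of $\chi$, then $\chi$ has the same status under $U$ as at $(P',S)$. Since $U=\Phi_S(U)$, they then agree on the signed atoms for $\chi$.

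It follows that $P'=C_T(P',S)$. Hence $P'\subseteq P$, and so $U^*\subseteq U(P',S)=U$. ∎

**Theorem 6.4.** *For $\sigma\in\{\mathsf{KK},\mathsf{WF}\}$, Task 6.1 is in $\Delta_2^P$. It is $\Delta_2^P$-complete for a fixed two-agent theory and a fixed query.*

*Proof.* **Membership.** We compute $U(B)$ for the $\sigma$-model $B$. There are polynomially many signed atoms, worlds have polynomial size, and evaluation under a given $U$ takes polynomial time.

For $\mathsf{KK}$, let $B_0=(\bot,\top)$ and $B_{k+1}=O_T^{\mathsf{KK}}(B_k)$. Given $U(B_k)$, membership in the components of $B_{k+1}$ can be tested in polynomial time. So $U(B_{k+1})$ can be computed with one NP query per signed atom, in order of modal depth. The sets $U(B_k)$ increase. After polynomially many rounds, $U(B_k)=U(B_{k+1})$, and then $B_{k+1}=B$.

For $\mathsf{WF}$, let $S_0=\top$, $P_k=\mathit{St}_T(S_k)$ and $S_{k+1}=\mathit{St}_T(P_k)$. If $S$ is $\top$ or is given in the form $[U']$, then $\operatorname{lfp}\Phi_S$ can be computed with polynomially many NP queries. By Lemma 6.3, this gives $\mathit{St}_T(S)$ in the same form.

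Since $\mathit{St}_T$ is antitone, the pairs $(P_k,S_k)$ are $\le_p$-increasing and stay below $B$. Hence the sets $U_k=\operatorname{lfp}\Phi_{S_k}=U(P_k,S_k)$ increase. After polynomially many rounds, $U_k=U_{k+1}$. Then $P_k=P_{k+1}$, so $(P_{k+1},S_{k+1})$ is a fixpoint of $O_T^{\mathsf{WF}}$ and equals $B$.

**Hardness.** The following problem is $\Delta_2^P$-complete (Krentel, 1988): given a CNF with linearly ordered variables and a variable $\ell$, decide whether the lexicographically greatest satisfying assignment $v^*$ exists and makes $\ell$ true. We may assume that the CNF is satisfiable. Indeed, we can add a new first variable $x_0$, add $\neg x_0$ to every clause, and then add the clause $x_0\vee\neg\ell$. We identify an assignment with its set of true variables.

Describe the instance by objective predicates $\mathit{Var}$, $\mathit{Cl}$, $\mathit{Pos}$ and $\mathit{Neg}$, the order $<$ on the variables, and a constant $\ell$. Let $V$ and $G$ be subjective unary predicates and $p$ a subjective atom. Put
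$$\beta(x)=V(x)\wedge\forall y:\big((y<x\wedge K_aG(y))\Rightarrow V(y)\big).$$
Let $T_b=\{p\Leftrightarrow K_aG(\ell)\}$, and let $T_a$ consist of
$$\begin{aligned}
&\forall c:\mathit{Cl}(c)\Rightarrow\exists x:\big((\mathit{Pos}(c,x)\wedge V(x))\vee(\mathit{Neg}(c,x)\wedge\neg V(x))\big),\\
&\forall x:\big(\mathit{Var}(x)\wedge\neg K_a\neg\beta(x)\big)\Rightarrow G(x).
\end{aligned}$$

Let $(P,S)$ be any consistent fixpoint of $O_T^{\mathsf{KK}}$. In every world of $P_a$, $V$ satisfies the CNF. Every world in which $V$ satisfies the CNF and $G=D$ belongs to $S_a$.

We show by induction along $<$ that $K_aG(x)$ is verified if $x\in v^*$ and falsified otherwise. By the induction hypothesis, $\beta(x)$ is two-valued. It says that $V$ contains $x$ and all earlier members of $v^*$. If $x\in v^*$, then $v^*$ has this property. If $x\notin v^*$, no satisfying assignment has it, because such an assignment would be lexicographically greater than $v^*$.

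So $\neg K_a\neg\beta(x)$ is verified if $x\in v^*$ and falsified otherwise. In the first case, $G(x)$ holds throughout $P_a$. In the second case, the worlds with $V=v^*$ and $G=D\setminus\{x\}$ verify $T_a$ and belong to $S_a$. This completes the induction.

All sentences of $T$ are therefore two-valued, and $(P,S)$ is exact and universally consistent. It verifies $K_bp$ if $\ell\in v^*$, and $K_b\neg p$ otherwise. This applies to both the Kripke-Kleene and the well-founded model, so the query $K_bp$ gives the reduction. ∎

The membership argument also works for finite propositional theories given as input. We use this to obtain a finite counterpart of Theorem 5.6, in which the two semantics behave differently.

Call $f$ a *$\sigma$-product translation* if it maps finite propositional distributed theories to finite propositional AEL theories, and $f(T)$ $\sigma$-realizes the $\sigma$-model of $T$ whenever that model is universally consistent.

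**Theorem 6.5.**

1. *There is a polynomial-time $\mathsf{WF}$-product translation.*
2. *There is a polynomial-time $\mathsf{KK}$-product translation if and only if $\Theta_2^P=\Delta_2^P$.*

*Proof.* **Part 2, only if.** Ground the theory in the hardness proof above over a given instance, and let $\Gamma$ be its translation. Let $(P,S)$ be the Kripke-Kleene model of $\Gamma$. Then $S\neq\emptyset$, and in every world of $S$, agent $b$'s copy $p_b$ of $p$ is true if and only if $\ell\in v^*$.

By Lemma 5.2, $\emptyset\ne N_\Gamma^{\mathsf{KK}}\subseteq S$. By Lemma 6.3, $N_\Gamma^{\mathsf{KK}}$ is the set of worlds that verify $\Gamma$ under $U_0=\operatorname{lfp}\Phi_\emptyset$.

Call $U$ *closed* if $\Phi_\emptyset(U)\subseteq U$. Since $\Phi_\emptyset$ produces only positive signed atoms, closedness is in NP: for each positive signed atom outside $U$, guess a world of $[U]$ that does not verify its formula. Moreover, $U_0$ is the least closed set.

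Binary search now finds $|U_0|$ with logarithmically many NP queries. A last query asks whether there are a closed set of that size and a world that satisfies $p_b$ and verifies $\Gamma$ under it. This decides a $\Delta_2^P$-complete problem in $\Theta_2^P$.

**A common construction.** For the remaining statements, let the $\sigma$-model $B=(B^c,B^l)$ of $T$ be universally consistent. Introduce auxiliary atoms $\bar z$, one for each signed atom, and let $\bar z^*$ be the characteristic vector of $U(B)$.

The recursive clauses for evaluation under $U$ give polynomial-size $K$-free formulas $\gamma^c$ and $\gamma^l$ over $\bar z$ and $\Sigma^\times$. They say, respectively, that no $J_A$ falsifies $T_A$ and that every $J_A$ verifies $T_A$, under the set described by $\bar z$. At $\bar z=\bar z^*$, they define $(B^c)^\times$ and $(B^l)^\times$.

With a new atom $u$, put
$$\Gamma=\Gamma_1\cup\{\gamma^c,\ \ \neg Ku\Rightarrow(u\wedge\gamma^l)\},$$
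where $\Gamma_1$, to be chosen below, mentions neither $u$ nor $\Sigma^\times$.

**Claim.** *If the $\sigma$-model $(P,S)$ of $\Gamma$ has $S\ne\emptyset$ and $\bar z=\bar z^*$ throughout $P$, then $\Gamma$ $\sigma$-realizes $B$.*

If $Ku$ were falsified, then $u$ would hold throughout $P$ but fail somewhere in $S\subseteq P$. So $Ku$ is not falsified. Hence $P$ is closed under changing the value of $u$, and $Ku$ is not verified either.

Consequently, $P$ consists of the worlds that satisfy $\gamma^c$ and do not falsify $\Gamma_1$. Likewise, $S$ consists of the worlds that satisfy $\gamma^c\wedge u\wedge\gamma^l$ and verify $\Gamma_1$. Their restrictions to $\Sigma^\times$ are thus contained in $(B^c)^\times$ and $(B^l)^\times$, respectively. For the reverse inclusions, take a world of $S$ and overwrite its $\Sigma^\times$-part, which does not affect $\Gamma_1$. This proves the claim.

**Part 1.** Unfold the computation of $\bar z^*$ into a polynomial-size circuit with Boolean gates and SAT gates. Extend $\bar z$ to one atom $z_i$ per gate, in topological order, and extend $\bar z^*$ by the gate values. Cook's reduction gives formulas $\chi_i(z_1,\dots,z_{i-1},Y_i)$, with fresh atoms $Y_i$, such that $z_i^*$ is true if and only if $\chi_i(z_1^*,\dots,z_{i-1}^*,Y_i)$ is satisfiable.

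For a formula $\chi$, let $\widehat\chi$ be its negation normal form with each literal $l$ over $\bar z$ replaced by $Kl$. Let $\Gamma_1$ contain, for all $i$,
$$\neg K\neg\widehat{\chi_i}\Rightarrow z_i\qquad\text{and}\qquad K\,\widehat{\neg\chi_i}\Rightarrow\neg z_i .$$
Let $Z$ be the set of worlds that satisfy $\bar z=\bar z^*$, $u$ and $\gamma^l$. It is non-empty because $B$ is universally consistent, and each $Y_i$ takes all values in it.

Consider any pair $(P',S')$ such that $Z\subseteq P'\cap S'$ and $z_1,\dots,z_{i-1}$ have their correct values throughout $P'$. For a literal $l$ over these atoms, $Kl$ is verified exactly when $\bar z^*$ satisfies $l$. Hence the first antecedent is verified if and only if $z_i^*$ is true, and the second if and only if $z_i^*$ is false.

Apply this observation to $(Z,W')$, where $W'$ is the set of all worlds. It gives $Z\subseteq C_\Gamma(Z,W')$. By (1), the well-founded model $(P,S)$ satisfies
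$$Z\subseteq\mathit{St}_\Gamma(W')\subseteq\mathit{St}_\Gamma(P)=S.$$
Now apply the observation to $(P,S)$. By induction on $i$, each $z_i$ has its correct value throughout $P$. The claim applies.

**Part 2, if.** Suppose $\Theta_2^P=\Delta_2^P$. Then each bit $z_j^*$ can be computed with logarithmically many SAT queries. Enumerating all sequences of answers gives, in polynomial time, SAT instances $\chi_1,\dots,\chi_k$ and formulas $\delta_j(q_1,\dots,q_k)$ with $z_j^*=\delta_j(\bar q^*)$. Here $q_i^*$ says whether $\chi_i$ is satisfiable.

Take two copies $\chi_i'$ and $\chi_i''$ of each $\chi_i$, all on disjoint fresh atoms. Let $\Gamma_1$ consist of the sentences
$$z_j\Leftrightarrow\delta_j(\bar q),\qquad q_i\Rightarrow\chi_i',\qquad\neg q_i\Rightarrow K\neg\chi_i''.$$
Let $(P,S)$ be the Kripke-Kleene model of $\Gamma$. Consider the worlds that satisfy $\bar q=\bar q^*$, $\bar z=\bar z^*$, $u$, $\gamma^l$ and every satisfiable $\chi_i'$. Such worlds exist, and they verify $\Gamma$ at every pair. So they belong to $S$.

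The atoms of $\chi_i''$ are unconstrained in these worlds. If $\chi_i$ is satisfiable, $K\neg\chi_i''$ is therefore falsified, and $q_i$ holds throughout $P$. If $\chi_i$ is unsatisfiable, the sentence $q_i\Rightarrow\chi_i'$ makes $q_i$ false throughout $P$. Thus $\bar z=\bar z^*$ throughout $P$, and the claim applies. ∎

## 7 Related Work

We discuss earlier embeddings into AEL, and then the sources of our techniques.

### 7.1 Other Embeddings into AEL

The closest result is Theorem 3.2. Before it, permaconsistency was used for splitting autoepistemic theories (Vennekens et al., 2006, and its erratum) and for embedding ordered epistemic logic (Vlaeminck et al., 2012). Theorem 4.2 needs neither permaconsistency nor an order on the agents.

It is known that the well-founded semantics of AEL can miss the intended model of a stratified theory, and Example 2.1 is an instance of this phenomenon. Bogaerts et al. (2016) respond to it by refining the semantics. We keep the semantics and change the encoding. Theorems 5.6 and 6.5 describe what is possible if both are kept.

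### 7.2 Related Techniques

Replacing an indexed modality $\Box_s\varphi$ by $\Box(s\Rightarrow\varphi)$ is the usual way to reduce satisfiability in standpoint logic to S5 (see Demri and Wałęga, 2024; Gómez Álvarez and Rudolph, 2025). Leisegang et al. (2026) likewise treat standpoints as atoms in a preferential non-monotonic logic. Definition 4.1 uses this device with mutually exclusive labels, together with CHBD's treatment of terms that denote agents. Gorczyca and Strass (2025) study a non-monotonic standpoint logic based on S4F, whose minimal-model semantics differs from the semantics considered here.

For propositional single-agent AEL, the $\Delta_2^P$ upper bounds are due to Denecker et al. (1998, 2003), and the membership part of Theorem 6.4 adapts their method. Gottlob (1995) studies the corresponding question for propositional default logic. Finding the size of a set by binary search and then guessing the set is the census technique (Hemachandra, 1989). The argument in the appendix that a monotone $\Pi^1_1$ induction defines a $\Pi^1_1$ set goes back to Spector (1961).

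## 8 Conclusion and Future Work

We have embedded all of dAEL in AEL under the five standard semantics, at the cost of one constant. A policy with faulty agents can therefore be evaluated as a single-agent theory.

For the Kripke-Kleene and well-founded semantics, we have determined the exact scope of the product mapping. Over arithmetic, its encoding of models cannot be made to cover all finite theories with consistent agents. We have also settled the data complexity of these two semantics.

The translation in Theorem 6.5(1) uses auxiliary atoms and nested modalities. We leave open whether a polynomial-time $\mathsf{WF}$-product translation can do without auxiliary atoms.

## References

- B. Bogaerts, J. Vennekens and M. Denecker. On well-founded set-inductions and locally monotone operators. *ACM Trans. Comput. Logic* 17(4):27, 2016.
- M. Cramer, P. Van Hertum, B. Bogaerts and M. Denecker. Distributed autoepistemic logic: Semantics, complexity, and applications to access control. arXiv:2306.02774, 2023.
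- S. Demri and P. A. Wałęga. Computational complexity of standpoint LTL. arXiv:2408.08557, 2024.
- M. Denecker, V. Marek and M. Truszczyński. Fixpoint 3-valued semantics for autoepistemic logic. *AAAI*, 840–845, 1998.
- M. Denecker, V. Marek and M. Truszczyński. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*, 127–144, 2000.
- M. Denecker, V. Marek and M. Truszczyński. Uniform semantic treatment of default and autoepistemic logics. *Artif. Intell.* 143(1):79–122, 2003.
- L. Gómez Álvarez and S. Rudolph. Putting perspective into OWL [sic]: Complexity-neutral standpoint reasoning for ontology languages via monodic S5 over counting two-variable first-order logic. arXiv:2508.00653, 2025.
- P. Gorczyca and H. Strass. Non-monotonic S4F standpoint logic. arXiv:2511.10449, 2025.
- G. Gottlob. The complexity of default reasoning under the stationary fixed point semantics. *Inf. Comput.* 121(1):81–92, 1995.
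- L. Hemachandra. The strong exponential hierarchy collapses. *J. Comput. Syst. Sci.* 39(3):299–322, 1989.
- M. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36(3):490–509, 1988.
- N. Leisegang, T. Meyer and I. Varzinczak. Towards non-monotonic entailment in propositional defeasible standpoint logic. arXiv:2606.03655, 2026.
- H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
- C. Spector. Inductively defined sets of natural numbers. In *Infinitistic Methods*, 97–102, 1961.
- P. Van Hertum, M. Cramer, B. Bogaerts and M. Denecker. Distributed autoepistemic logic and its application to access control. *IJCAI*, 1286–1292, 2016.
- J. Vennekens, D. Gilis and M. Denecker. Splitting an operator: Algebraic modularity results for logics with fixpoint semantics. *ACM Trans. Comput. Logic* 7(4):765–797, 2006. Erratum, 2007.
- H. Vlaeminck, J. Vennekens, M. Bruynooghe and M. Denecker. Ordered epistemic logic: Semantics, complexity and applications. *KR*, 369–379, 2012.

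## A Proofs of Theorems 4.2, 5.3 and 5.6

We first define maps from AEL back to dAEL. For a set $R$ of $\Sigma^\sharp$-worlds or of $\Sigma^\times$-worlds, respectively, put
$$R^\flat_A=\{I\mid(A,I)\in R\},\qquad R^\downarrow_A=\{J_A\mid J\in R\}.$$
We always have $(Q^\sharp)^\flat=Q$. For products, $R\subseteq Q^\times$ if and only if $R^\downarrow\subseteq Q$. Moreover, $(Q^\times)^\downarrow=Q$ if $Q$ is universally consistent, using choice when $\mathcal A$ is infinite. Otherwise $Q^\times=\emptyset$.

The first lemma relates the valuations of the two logics.

**Lemma A.1.**

1. *Let $R,R'$ be sets of $\Sigma^\sharp$-worlds. The status of $\varphi^\sharp$ at $(R,R'),(d,I),\nu$ is that of $\varphi$ at $(R^\flat,R'^\flat),I,\nu$. Consequently,*
$$C_{T^\sharp}(R,R')=C_T(R^\flat,R'^\flat)^\sharp.$$
2. *Let $R,R'$ be sets of $\Sigma^\times$-worlds. Let $s$ be an agent constant, or a variable not in $\varphi$, with value $A\in\mathcal A$. The status of $\tau(s,\varphi)$ at $(R,R'),J,\nu$ is that of $\varphi$ at $(R^\downarrow,R'^\downarrow),J_A,\nu$. Consequently,*
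$$C_{T^\times}(R,R')=C_T(R^\downarrow,R'^\downarrow)^\times.$$

*Proof.* We use induction on $\varphi$. Atoms, connectives and quantifiers are immediate.

Let $\varphi=K_t\psi$, and let $e$ be the value of $t$ in $I$ or in $J_A$, respectively. In both translations, the first two conjuncts under $\exists x$ are two-valued. They both hold exactly when $x$ has value $e$ and $e\in\mathcal A$. If $e\notin\mathcal A$, the translation is thus falsified and not verified, as is $K_t\psi$. If $e\in\mathcal A$, its status is that of its third conjunct at $\nu[x:e]$.

In part 1, this conjunct is $K(\mathit{self}=x\Rightarrow\psi^\sharp)$. At a world with a label other than $e$, the implication is verified and not falsified. At $(e,I')$, it has the status of $\psi$ at $I'$, by the induction hypothesis. So the conjunct is verified if and only if all worlds in $R_e^\flat$ verify $\psi$. It is falsified if and only if some world in $R'^\flat_e$ falsifies $\psi$.

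In part 2, the conjunct is $K\tau(x,\psi)$. By the induction hypothesis, $\tau(x,\psi)$ has at $J'$ the status that $\psi$ has at $J'_e$. As $J'$ ranges over $R$ or $R'$, the world $J'_e$ ranges over $R_e^\downarrow$ or $R'^\downarrow_e$. This completes the induction.

For the equations, note that $(d,I)$ falsifies $T^\sharp$ if and only if $d\in\mathcal A$ and $I$ falsifies $T_d$. Likewise, $J$ falsifies $T^\times$ if and only if some $J_A$ falsifies $T_A$. ∎

The second lemma does the same for the stable operators.

**Lemma A.2.** $\mathit{St}_{T^\sharp}(R')=\mathit{St}_T(R'^\flat)^\sharp$ *and* $\mathit{St}_{T^\times}(R')=\mathit{St}_T(R'^\downarrow)^\times$.

*Proof.* By Lemma A.1, every fixpoint of $C_{T^\sharp}(\cdot,R')$ has the form $Q^\sharp$. Since $(Q^\sharp)^\flat=Q$, the set $Q^\sharp$ is such a fixpoint if and only if $Q$ is a fixpoint of $C_T(\cdot,R'^\flat)$. As $\sharp$ preserves inclusion, the greatest fixpoints correspond.

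For the second equation, put $R=\mathit{St}_{T^\times}(R')$ and $Q=\mathit{St}_T(R'^\downarrow)$. From $R=C_T(R^\downarrow,R'^\downarrow)^\times$ we get $R^\downarrow\subseteq C_T(R^\downarrow,R'^\downarrow)$. By (1), $R^\downarrow\subseteq Q$, so $R\subseteq Q^\times$.

The reverse inclusion is trivial if $Q^\times=\emptyset$. Otherwise $(Q^\times)^\downarrow=Q$, so $Q^\times$ is a fixpoint of $C_{T^\times}(\cdot,R')$ and is contained in $R$. ∎

**Proof of Theorem 4.2.** By Lemmas A.1 and A.2,
$$O^\rho_{T^\sharp}(E)=O^\rho_T(E^\flat)^\sharp$$
for $\rho\in\{\mathsf{KK},\mathsf{WF}\}$ and every pair $E$ of sets of $\Sigma^\sharp$-worlds. Hence every fixpoint of $O^\rho_{T^\sharp}$ has the form $B^\sharp$. Since $(B^\sharp)^\flat=B$, the pair $B^\sharp$ is a fixpoint if and only if $B$ is a fixpoint of $O^\rho_T$.

The map $\sharp$ is injective, and it preserves and reflects consistency, exactness and $\le_p$. It therefore matches the exact fixpoints, the consistent fixpoints and the least fixpoints of both operators. These are the five kinds of models. The statement about formulas follows from Lemma A.1(1). ∎

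**Proof of Theorem 5.3.** By Lemma A.2, $M_{T^\times}=M_T^\times$.

*Case 1: $M_T$ is not universally consistent.* Then neither is $N_T^\sigma\subseteq M_T$. Since $M_{T^\times}=\emptyset$, Lemma 5.2 shows that the $\sigma$-model of $T^\times$ is $(\emptyset,\emptyset)=(M_T^\times,\emptyset)$.

In the remaining cases, $M_T$ is universally consistent. Then $(M_T^\times)^\downarrow=M_T$, and Lemmas A.1 and A.2 give $N^\sigma_{T^\times}=(N_T^\sigma)^\times$.

*Case 2: $N_T^\sigma$ is not universally consistent.* Then $N_{T^\times}^\sigma=\emptyset$, and the $\sigma$-model of $T^\times$ is $(M_T^\times,\emptyset)$ by Lemma 5.2.

*Case 3: $N_T^\sigma$ is universally consistent.* By Lemma 5.2, $B$ is universally consistent, and both members of the $\sigma$-model $E$ of $T^\times$ are non-empty. By Lemmas A.1 and A.2,
$$O_{T^\times}^\sigma(B^\times)=O_T^\sigma(B)^\times=B^\times,$$
so $E\le_pB^\times$.

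The same lemmas give $E=B'^\times$ for $B'=O_T^\sigma(E^\downarrow)$. As both members of $E$ are non-empty, $B'$ is universally consistent, so $E^\downarrow=B'$. Thus $B'$ is a fixpoint of $O_T^\sigma$. Hence $B\le_pB'$, and $B^\times\le_pE$.

The last statement of the theorem follows because the second member of $B^\times$ is non-empty when $B$ is universally consistent. ∎

For Theorem 5.6 we use two standard facts about relations on natural numbers and sets of natural numbers (Rogers, 1967, Chapter 16).

- The $\Sigma^1_1$ relations include the arithmetical ones. They are closed under conjunction, disjunction, number quantifiers and existential set quantifiers.
- There is an arithmetical formula $\theta(e,n,V,Y)$, with set variables $V$ and $Y$, such that every $\Sigma^1_1$ relation of $n$ and $V$ is equivalent to $\exists Y\,\theta(e,n,V,Y)$ for some $e$. We call $e$ an *index* of the relation.

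Put
$$H=\{\langle i,n\rangle\mid\forall V\,\forall Y\,\neg\theta(i,n,V,Y)\}.$$
For $e=\langle i,j\rangle$, define a monotone operator on subsets of $\mathbb N$ by
$$\Psi_e(U)=\{n\mid\exists V\subseteq U\ \exists Y\,\theta(i,n,V,Y)\}\ \cup\ \{n\mid\forall V\supseteq U\ \forall Y\,\neg\theta(j,n,V,Y)\}.$$
Our two diagonal sets are
$$X_{\mathsf{KK}}=\{e\mid\forall Y\,\neg\theta(e,e,H,Y)\},\qquad X_{\mathsf{WF}}=\{e\mid 2e\in\operatorname{lfp}\Psi_e\}.$$

The next lemma says that a consistent single agent cannot have complete knowledge of these sets.

**Lemma A.3.** *Let $\sigma\in\{\mathsf{KK},\mathsf{WF}\}$, and let $\Gamma$ be a finite AEL theory over arithmetic, in a finite vocabulary, whose $\sigma$-model $(P,S)$ has $S\ne\emptyset$. Then no $K$-free formula $\alpha(x)$ defines $X_\sigma$ in every world of $S$.*

*Proof.* Suppose that $\alpha$ does. By Lemma 5.2, $N=N_\Gamma^\sigma$ is a non-empty subset of $S$.

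Code worlds by subsets of $\mathbb N$, and code signed atoms effectively by odd numbers. Evaluation under a set $U\subseteq\mathbb N$ ignores the members of $U$ that are not codes. For each of the finitely many subformulas of $\Gamma$, verification and falsification under $U$ are arithmetical in $U$, the world and the assignment. So is the relation $I\in[U]$.

It follows that $n\in\Phi_\emptyset(U)$ is $\Pi^1_1$, and hence that $\Phi_\emptyset(U)\subseteq U$ is $\Sigma^1_1$. The set $U_0=\operatorname{lfp}\Phi_\emptyset$ is the least $U$ with the latter property. By Lemma 6.3, and because $[\cdot]$ is antitone,
$$\begin{aligned}
n\notin U_0&\iff\exists U\,(\Phi_\emptyset(U)\subseteq U\wedge n\notin U),\\
I\in M_\Gamma&\iff\exists U\,(\Phi_\emptyset(U)\subseteq U\wedge I\in[U]).
\end{aligned}$$
Both relations are therefore $\Sigma^1_1$.

*Case 1: $\sigma=\mathsf{KK}$.* Let $i$ be an index of $n\notin U_0$, viewed as a relation of $n$ and $V$. Then $U_0=\{m\mid\langle i,m\rangle\in H\}$. By Lemma 6.3, $N$ is the set of worlds that verify $\Gamma$ under $U_0$.

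Let $e$ be an index of the following $\Sigma^1_1$ relation of $n$ and $V$: some world satisfies $\alpha(n)$ and verifies $\Gamma$ under $\{m\mid\langle i,m\rangle\in V\}$. Since $N\ne\emptyset$, for all $n$ we have
$$n\in X_{\mathsf{KK}}\iff\exists Y\,\theta(e,n,H,Y).$$
For $n=e$, this contradicts the definition of $X_{\mathsf{KK}}$.

*Case 2: $\sigma=\mathsf{WF}$.* By Lemma 6.3, $N=[\operatorname{lfp}\Phi_{M_\Gamma}]$. Define
$$\Psi(U)=\Phi_{M_\Gamma}(U)\cup\{2n\mid\text{no world in }[U]\text{ satisfies }\alpha(n)\}.$$
Write $\Psi(U)=\Psi^\exists(U)\cup\Psi^\forall(U)$, where $\Psi^\exists(U)$ consists of the negative signed atoms and $\Psi^\forall(U)$ of the rest. Both parts are monotone.

The relation $n\in\Psi^\exists(V)$ is $\Sigma^1_1$, because membership in $M_\Gamma$ is. The relation $n\notin\Psi^\forall(V)$ is also $\Sigma^1_1$. Let $i$ and $j$ be their indices, and put $e=\langle i,j\rangle$. By monotonicity of the two parts, $\Psi=\Psi_e$.

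The even members of $U$ do not affect $\Psi(U)$. Hence
$$\operatorname{lfp}\Psi_e=\operatorname{lfp}\Phi_{M_\Gamma}\cup\{2n\mid\text{no world in }N\text{ satisfies }\alpha(n)\}.$$
Since $N\ne\emptyset$, it follows that $2n\in\operatorname{lfp}\Psi_e$ if and only if $n\notin X_{\mathsf{WF}}$. For $n=e$, this contradicts the definition of $X_{\mathsf{WF}}$. ∎

The last lemma says that one of two agents can have such knowledge. We use subjective unary predicates $V$, $Y$ and $\mathit{Out}$, and a subjective binary predicate $G$. Thus $\theta$ becomes a first-order formula.

**Lemma A.4.** *For each $\sigma\in\{\mathsf{KK},\mathsf{WF}\}$, there is a finite two-agent theory over arithmetic whose $\sigma$-model is a universally consistent DPWS $Q$ with $Q_b=\{I\mid\mathit{Out}^I=X_\sigma\}$.*

*Proof.* *Case 1: $\sigma=\mathsf{KK}$.* Let $\eta$ be the sentence
$$\forall i,n:\big(V(\langle i,n\rangle)\Leftrightarrow K_a\neg\theta(i,n,V,Y)\big),$$
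and put
$$T_a=\emptyset,\qquad T_b=\{\forall e:\mathit{Out}(e)\Leftrightarrow K_a(\eta\Rightarrow\neg\theta(e,e,V,Y))\}.$$
The Kripke-Kleene model $(P,S)$ has $P_a=S_a=W$. So all subformulas are two-valued, and $K_a$ quantifies over all $V$ and $Y$. Thus $\eta$ says that $V=H$, and $T_b$ says that $\mathit{Out}=X_{\mathsf{KK}}$.

*Case 2: $\sigma=\mathsf{WF}$.* Let $T_b=\{\forall e:\mathit{Out}(e)\Leftrightarrow K_aG(e,2e)\}$. Let $T_a$ consist of the universal closures of
$$\begin{aligned}
\neg K_a\neg\Big(\theta(i,n,V,Y)\wedge\forall y:\big(V(y)\Rightarrow K_aG(\langle i,j\rangle,y)\big)\Big)&\Rightarrow G(\langle i,j\rangle,n),\\
K_a\Big(\big(\forall y:(K_aG(\langle i,j\rangle,y)\Rightarrow V(y))\big)\Rightarrow\neg\theta(j,n,V,Y)\Big)&\Rightarrow G(\langle i,j\rangle,n).
\end{aligned}$$

Write $G^I_e=\{n\mid(e,n)\in G^I\}$. Let $W_G$ be the set of worlds with $G=\mathbb N^2$. These worlds never falsify $T_a$. So $W_G$ is contained in the $a$-component of every value of $C_T$, and hence of $\mathit{St}_T$. Within $W_G$, the predicates $V$ and $Y$ take all values.

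Consider a pair $(P,S)$ with $W_G\subseteq P_a\cap S_a$. Put $L_e=\bigcap_{I\in P_a}G^I_e$, so that $K_aG(e,y)$ is verified if and only if $y\in L_e$. For $e=\langle i,j\rangle$, Definition 3.1 gives the following.

- The first antecedent is verified if and only if $\exists V\subseteq L_e\ \exists Y\,\theta(i,n,V,Y)$.
- The second antecedent is verified if and only if $\forall V\supseteq L_e\ \forall Y\,\neg\theta(j,n,V,Y)$.

Therefore
$$C_T(P,S)_a=\{I\mid\Psi_e(L_e)\subseteq G^I_e\text{ for all }e\}.\tag{2}$$

Put $Q_a=\{I\mid\operatorname{lfp}\Psi_e\subseteq G^I_e\text{ for all }e\}$. We claim that $\mathit{St}_T(S)_a=Q_a$ whenever $W_G\subseteq S_a$.

For $P=\mathit{St}_T(S)$, equation (2) gives $L_e=\Psi_e(L_e)$ for all $e$. Hence $\operatorname{lfp}\Psi_e\subseteq L_e$, and so $P_a\subseteq Q_a$. Conversely, let $Z_a=Q_a$ and $Z_b=\emptyset$. By (2), $Z\subseteq C_T(Z,S)$, and so $Q_a\subseteq\mathit{St}_T(S)_a$ by (1).

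Both members of the well-founded model are values of $\mathit{St}_T$, so the claim shows that both have $a$-component $Q_a$. Consequently, $K_aG(e,2e)$ is two-valued, and it is verified exactly when $e\in X_{\mathsf{WF}}$. Both $b$-components thus equal $\{I\mid\mathit{Out}^I=X_{\mathsf{WF}}\}$.

In both cases, the model is exact and all of its components are non-empty. ∎

**Proof of Theorem 5.6.** Take the theory and the model $Q$ from Lemma A.4. Suppose that a finite AEL theory $\Gamma$ $\sigma$-realizes $Q$, and let $(P,S)$ be its $\sigma$-model. Since $Q^\times\ne\emptyset$, we have $S\ne\emptyset$. In every world of $S$, the formula $\mathit{Out}(x,b)$ defines $X_\sigma$. This contradicts Lemma A.3. ∎
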